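\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{\LARGE\bf Quantum Gossiping with Two Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A step of quantum clique gossiping averages the state of an $n$-qubit network over the powers of one cyclic permutation. This paper determines, up to a constant in the exponent, how fast two fixed cliques used alternately can symmetrize the whole network state. When $n$ is the cube of a large prime, two explicit cycles achieve the mean-square rate $\mathcal O(n^{-1/3})$ per step. For every sufficiently large $n$, two cycles achieve a rate of at most $n^{-1/13}$. No two cycles symmetrize the network at a rate below $(1-o(1))/n$. To reach a fixed trace distance from every initial state, these two schedules need at most $3+o(1)$ and $13+o(1)$ times as many steps as the best sequence of arbitrarily many cliques. We also treat smaller cliques. If $k$ is a large prime and $n=k^D$ with $D\ge3$ fixed, two explicit partitions of the network into $k$-cliques achieve the rate $\mathcal O(1/k)$ per round, which is the best possible order for two such partitions. All the upper bounds come from estimates valid in every unitary representation of the group generated by the cycles.
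\end{abstract}

\section{Introduction}

Quantum consensus algorithms carry distributed averaging \cite{Boyd} over to networks of qubits, with the aim of making the joint state invariant under permutations of the nodes \cite{MST,Shi}. The basic algorithm mixes the identity with a swap of two qubits, and its convergence rate has been optimized over the weights of the links \cite{Jafarizadeh}. Following classical clique gossiping \cite{Liu}, Li, Li, Wu and Qi \cite{LLWQ} replaced the swap by a cyclic permutation of a clique. They found the limit of periodic schedules, and they showed that the one-qubit reduced states are accelerated exactly as classical values are. They left open how cliques affect the convergence of the entire network state.

That question is one of expansion in exponentially large representations of the symmetric group. Kassabov \cite{Kassabov} constructed bounded generating sets whose spectral gap is uniform over all representations. Caprace and Kassabov \cite{CK} obtained two generators for an infinite family of alternating groups, and generating pairs for all symmetric and alternating groups of degree at least five were recently given in \cite{Cubic}. These theorems give a contraction factor bounded away from one. The work closest to ours is the construction in \cite{CK} of three groups of order $p$, made of polynomial shears, that generate $\Alt(p^3-1)$. Their averages commute up to an error $\mathcal O(p^{-1/2})$, so the angle method of \cite{DJ,EJ} makes the product of the three averages strongly contracting. That method needs at least three subgroups, since it starts from the smaller groups generated by pairs. Moreover, each shear consists of about $p^2$ cycles, whereas a clique carries a single cycle.

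This paper shows that two cliques already give a contraction factor that decays as a power of $n$. We construct two cycles generating the symmetric group whose invariant subspaces are almost orthogonal in every nontrivial irreducible representation. The cosine of the angle is $\mathcal O(n^{-1/6})$ when $n$ is the cube of a large prime, and at most $n^{-1/26}$ for every large $n$. We know of no earlier pair of cycles for which this cosine was shown to tend to zero. Elementary lower bounds show that the decay cannot be faster than a power, and that no clique schedule is faster than ours by more than a constant factor in worst-case trace distance. For cliques of large prime size $k$ and $n=k^D$, with $D\ge3$ fixed, the same technique gives the optimal order of the rate for two partitions into cliques.

The proof inserts averages over larger and larger subgroups between the two cyclic averages, at a small cost each time, until a configuration of the Caprace--Kassabov type appears. Approximating one subgroup average by a product of others is also used in the study of random circuits \cite{Chen}.

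\section{Main Results}

\subsection{Quantum Networks with Alternating Schedules}

Let $\V$ be a set of $n\ge5$ qubits. For $\pi\in\Sym(\V)$, let $U_\pi$ be the unitary that moves qubit $i$ to position $\pi(i)$. For a subgroup $H$, put
$$
\Phi_H(\rho)=\frac1{|H|}\sum_{\pi\in H}U_\pi\rho U_\pi^\dag .
$$
This is an orthogonal projection for the Hilbert--Schmidt norm $\|\cdot\|_2$. In the model of \cite{LLWQ}, a clique is a subset of $\V$ carrying a cycle $a$ with that support, and its update is $\Phi_{\gen a}$. Updating several disjoint cliques applies $\Phi_A$, where $A$ is generated by their cycles.

For two subgroups $A$ and $B$ we study the deterministic algorithm
\begin{equation}\label{sys}
\rho(t+1)=\begin{cases}\Phi_A(\rho(t)),&t\text{ even},\\ \Phi_B(\rho(t)),&t\text{ odd}.\end{cases}
\end{equation}
Its limit is $\rho(\infty)=\Phi_G(\rho(0))$, where $G=\gen{A,B}$. It reaches \emph{symmetric-state consensus} if $\Phi_G=\Phi_{\Sym(\V)}$. This holds whenever $G\supseteq\Alt(\V)$, because a Pauli string on five or more qubits is fixed by some transposition. As in \cite{LLWQ}, we measure speed by the mean-square rate
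$$
\nu(A,B)=\max_{\rho(0)}\,\limsup_{t\to\infty}\|\rho(t)-\rho(\infty)\|_2^{2/t}.
$$

Our upper bounds concern a stronger quantity. Let $P_H=|H|^{-1}\sum_{g\in H}g$ in the group algebra. We give this algebra the operator norm of the regular representation, which is the largest norm in any unitary representation and is unchanged when the ambient finite group is enlarged. Define
$$
\theta(A,B)=\|P_AP_B-P_{\gen{A,B}}\|.
$$
The maps $R=\Phi_A-\Phi_G$ and $S=\Phi_B-\Phi_G$ are orthogonal projections, and an alternating product of $t\ge2$ of them has norm $\|RS\|^{t-1}$. Since density operators span all matrices, it follows that
\begin{equation}\label{rate}
\nu(A,B)=\|\Phi_A\Phi_B-\Phi_G\|^2\le\theta(A,B)^2,\qquad
\|\rho(t)-\rho(\infty)\|_2\le\theta(A,B)^{t-1}.
\end{equation}

Finally, fix $\varepsilon\in(0,1)$. For any sequence of clique updates, let $t_\varepsilon$ be the first time at which
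$$
\tfrac12\big\|\rho(t)-\Phi_{\Sym(\V)}(\rho(0))\big\|_1\le\varepsilon\qquad\text{for every }\rho(0).
$$

\subsection{Gossiping with Two Cliques}

Suppose that $g$ is a product of $r$ disjoint cycles of the same length $\ell$, and choose one point from each, in some order $v_1,\dots,v_r$. The single cycle
\begin{equation}\label{root}
(v_1,\dots,v_r,\ gv_1,\dots,gv_r,\ \dots,\ g^{\ell-1}v_1,\dots,g^{\ell-1}v_r)
\end{equation}
has $r$th power $g$. We call it an \emph{interleaving} of $g$.

Let $p$ be an odd prime and let $\delta$ be a nonsquare in $\F_p$. Identify $\V$ with $\F_p^3$, and also, through any basis, with the field $\F_{p^3}$. Let $a$ be multiplication by a primitive element of this field. Let $b$ be any interleaving of
$$
\kappa(x_1,x_2,x_3)=(x_1+x_2^2x_3^2-\delta,\ x_2,\ x_3),
$$
which has order $p$ and no fixed points. Then $a$ and $b$ are cycles of lengths $n-1$ and $n$, where $n=p^3$.

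\begin{theorem}\label{thm1}
For all sufficiently large primes $p$, these cycles generate $\Sym(\V)$ and satisfy
$$
\theta(\gen a,\gen b)=\mathcal O(n^{-1/6}).
$$
Consequently their alternation reaches symmetric-state consensus with $\nu=\mathcal O(n^{-1/3})$ and $t_\varepsilon\le(3+o(1))\,n/\log_2n$.
\end{theorem}

The arithmetic condition on $n$ can be removed at the price of a smaller exponent.

\begin{theorem}\label{thm2}
For every sufficiently large $n$ there are two explicit cycles $a$ and $b$ that generate $\Sym(\V)$ and satisfy
$$
\theta(\gen a,\gen b)\le n^{-1/26}.
$$
Their alternation reaches symmetric-state consensus with $\nu\le n^{-1/13}$ and $t_\varepsilon\le(13+o(1))\,n/\log_2n$.
\end{theorem}

Since $\theta$ covers all representations, the bounds on $\nu$ also hold for nodes of any finite dimension. The next result limits further improvement.

\begin{theorem}\label{thm3}
Let $m_n=\binom n{\lfloor n/2\rfloor}$.

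\noindent(i) If the alternation of two cycles reaches symmetric-state consensus, then $\nu\ge1/n-n/m_n=(1-o(1))/n$.

\noindent(ii) Every sequence of clique updates, with any number of cliques of any sizes, has $t_\varepsilon\ge(1-o(1))\,n/\log_2n$.
\end{theorem}

Thus the best rate for two cliques is $n^{-\Theta(1)}$. The best value of $t_\varepsilon$ over all schedules is $\Theta(n/\log n)$, and a schedule of period two attains this order. For comparison, the randomized algorithm of \cite{LLWQ} draws a fresh cycle of length $k\le n-1$ at every step. Its rate on the reduced states alone is $(n-k)/(n-1)\ge1/(n-1)$.

\subsection{Gossiping with Two Layers of Small Cliques}

The cliques above contain almost all the qubits. For small cliques, the corresponding restriction is that every qubit belongs to just two of them. A \emph{$k$-layer} is a partition of $\V$ into cliques of size $k$, each with a cycle, and we identify it with the group these cycles generate. One step of (\ref{sys}) is now a round of $n/k$ disjoint updates.

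Let $k=p$ be prime and $\V=\F_p^D$. Take for $A$ and $B$ the layers formed by the cycles of
\begin{equation}\label{layers}
x\mapsto x+(1,0,\dots,0)\qquad\text{and}\qquad x\mapsto x+(0,1,x_1,\dots,x_1^{D-2}),
\end{equation}
respectively. The intersection graph of these cliques is a Wenger graph \cite{Wenger}.

\begin{theorem}\label{thm4}
(i) Fix $D\ge3$. For all sufficiently large primes $k$ and $n=k^D$, the layers (\ref{layers}) generate $\Alt(\V)$ and satisfy
$$
\nu(A,B)\le\theta(A,B)^2\le C_D/k,
$$
where $C_D$ depends only on $D$.

\noindent(ii) If $k\ge2$ and $n\ge k^3$, any two $k$-layers that reach symmetric-state consensus have $\nu(A,B)\ge1/(k+1)$.
\end{theorem}

The lower bound in (ii) already holds for classical averaging on the same cliques. For the layers (\ref{layers}), the rate of the entire quantum state is therefore within a constant factor of the best classical rate for two layers.

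\subsection{An Example}

The cyclic orders are essential in Theorem \ref{thm1}. Keep its two cliques, write them as $\{1,\dots,n-1\}$ and $\{1,\dots,n\}$, and use the cycles
$$
a'=(1,2,\dots,n-1),\qquad b'=(1,2,\dots,n).
$$
These also generate $\Sym(\V)$. Let $u$ be the sum of the projectors onto the basis states of Hamming weight two whose ones are cyclically adjacent in $a'$, and define $v$ likewise for $b'$. Then $u$ is $a'$-invariant, $v$ is $b'$-invariant, $\|u\|_2^2=n-1$ and $\|v\|_2^2=n$. Moreover,
$$
\big\langle u,(\Phi_{\gen{a'}}\Phi_{\gen{b'}}-\Phi_{\Sym(\V)})v\big\rangle=(n-2)-\frac{n(n-1)}{\binom n2}=n-4 .
$$
By (\ref{rate}), $\nu\ge(1-4/n)^2\ge1-8/n$.

The pairs $(a,b)$ and $(a',b')$ have the same cliques, the same limit and identical one-qubit trajectories. Yet one rate tends to zero and the other to one. This proves, in a strong form, the suggestion in \cite{LLWQ} that the classical topology does not determine the quantum dynamics.

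\section{Methods}

\subsection{Averages over Subgroups}

We use two identities throughout. If $K\le H$, then $P_HP_K=P_KP_H=P_H$. If $H$ normalizes $N$, then $P_HP_N=P_NP_H=P_{HN}$. Note also that if $A,B\le G$ and $\|P_AP_B-P_G\|<1$, then $\gen{A,B}=G$. Indeed, every vector of the regular representation fixed by $A$ and $B$ must then be fixed by $G$.

The first lemma lets us enlarge one of two adjacent subgroups. Its abelian case is the orbit argument familiar from \cite{ALW} and \cite[Section 3]{CK}.

\begin{lemma}\label{conj}
Let $K\le N$, let $H$ normalize $N$, and let $g$ be a random element of $H$ with any distribution. Then
$$
\|P_HP_K-P_HP_N\|^2\le\big\|\E\,P_{gKg^{-1}}-P_N\big\| .
$$
If $N$ is abelian, the right side is the maximum, over nontrivial characters $\chi$ of $N$, of the probability that $\chi$ is trivial on $gKg^{-1}$.
\end{lemma}

\begin{proof}
The element $R=P_K-P_N$ is an orthogonal projection. Hence
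$$
\|P_HR\|^2=\|P_HRP_H\|=\|P_H\,\E(gRg^{-1})\,P_H\|\le\|\E(gRg^{-1})\|,
$$
and $gRg^{-1}=P_{gKg^{-1}}-P_N$. For abelian $N$, evaluate at each character.
\end{proof}

We take $g$ uniform unless stated otherwise. The second lemma is a form of the angle criterion of \cite{DJ,EJ}.

\begin{lemma}\label{angle}
Let $G=\gen{G_1,\dots,G_r}$, and suppose that $\theta(G_i,G_j)\le\epsilon\le1/(2r)$ for all $i\ne j$. Then $\|P_{G_1}\cdots P_{G_r}-P_G\|\le2r^2\epsilon$.
\end{lemma}

\begin{proof}
Put $Q_i=1-P_{G_i}$ and $\Delta=\sum_iQ_i$. Two orthogonal projections decompose the space into invariant blocks of dimension one or two. On a block of dimension one, $Q_i+Q_j$ equals $0$, $1$ or $2$. On an irreducible block of dimension two, its eigenvalues are $1\pm c$, where $c\le\epsilon$ is the cosine of the angle between the two ranges. Thus $(Q_i+Q_j)^2\ge(1-\epsilon)(Q_i+Q_j)$, that is,
$$
Q_iQ_j+Q_jQ_i\ge-\epsilon(Q_i+Q_j).
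$$
Summing gives $\Delta^2\ge\Delta/2$. The kernel of $\Delta$ is the range of $P_G$, and its other eigenvalues are at least $1/2$.

Let $J=P_{G_1}\cdots P_{G_r}$. Any two factors commute up to an error $2\epsilon$, so moving $P_{G_i}$ to the front gives $\|Q_iJ\|\le2(i-1)\epsilon$. Therefore
$$
\|J-P_G\|=\|(1-P_G)J\|\le2\|\Delta J\|\le2r^2\epsilon. \qedhere
$$
\end{proof}

\subsection{Shears and Transvections}

Fix $D\ge3$, let $p$ be a large prime, and put $W=\F_p^D$. Implied constants depend only on $D$. We use the Schwartz--Zippel bound: a nonzero polynomial of degree $d$ over $\F_p$ vanishes at a fraction at most $d/p$ of all points.

When a map is described by its effect on one coordinate, the other coordinates are unchanged. For $i\ne j$, define the groups
$$
X_{ij}=\{x_i\mapsto x_i+tx_j:\ t\in\F_p\},\qquad
Y=\{x_1\mapsto x_1+f(x_2):\ \deg f\le2\}.
$$
The next lemma is an affine variant of the construction of Caprace and Kassabov \cite{CK}. We include a proof.

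\begin{lemma}\label{tame}
$\|P_YP_{X_{23}}\cdots P_{X_{D-1,D}}P_{X_{D1}}-P_{\Alt(W)}\|=\mathcal O(p^{-1/2})$.
\end{lemma}

\begin{proof}
Put $G_1=Y$ and $G_i=X_{i,i+1}$ for $2\le i\le D$, with indices modulo $D$. Groups with nonadjacent indices commute. The conjugates of $G_i$ under $G_{i+1}$ consist of maps
$$
x_i\mapsto x_i+f\big(x_{i+1}-g(x_{i+2})\big),
$$
where $f$ and $g$ range over the polynomial spaces defining $G_i$ and $G_{i+1}$. These maps generate an abelian group, which we identify with an $\F_p$-space of functions. A nontrivial character corresponds to a nonzero linear form $\lambda$ on this space. For some $f$, the function $g\mapsto\lambda(f(x_{i+1}-g(x_{i+2})))$ is not identically zero, and it has degree at most two in the coefficients of $g$. Lemma \ref{conj} gives $\theta(G_i,G_{i+1})\le\sqrt{2/p}$. By Lemma \ref{angle}, it remains to show that $G=\gen{G_1,\dots,G_D}$ equals $\Alt(W)$.

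The generators have odd order, so $G\le\Alt(W)$. Since $X_{12}\le Y$, commutators give every $X_{ij}$, and hence $\SL(W)\le G$. As $Y$ contains a nonzero translation, $G$ contains all translations and is $2$-transitive.

Let $F$ be the space of functions $f:\F_p\to\F_p$ for which $x_1\mapsto x_1+f(x_2)$ belongs to $G$. By conjugation in $\SL(W)$, any other ordered pair of coordinates gives the same space. For $f\in F$, conjugate $x_1\mapsto x_1+x_2^2$ by $x_2\mapsto x_2\pm f(x_3)$. The identity
$$
(x_2+f(x_3))^2+(x_2-f(x_3))^2-2x_2^2=2f(x_3)^2
$$
shows that $f^2\in F$. Thus $F$ is an algebra containing $1$ and the identity function, so it contains all functions.

In the $(x_1,x_i)$-plane, the maps $x_1\mapsto x_1+\mathbf 1_{x_i=0}$ and $x_i\mapsto x_i+\mathbf 1_{x_1=0}$ have exactly one moved point in common, so their commutator is a $3$-cycle of that plane. A $2$-transitive group containing a $3$-cycle contains the alternating group \cite[Theorem 3.3A]{DM}. Hence $G$ contains every even permutation of that plane, acting trivially on the other coordinates.

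We finish with the commutator trick of \cite{Barrington}. For $\alpha\in\Alt(\F_p)$ and nonempty $I\subseteq\{2,\dots,D\}$, let $\alpha_I$ apply $\alpha$ to $x_1$ exactly when $x_i=0$ for all $i\in I$. We have just shown that $\alpha_{\{i\}}\in G$. Since $[\alpha_I,\beta_{I'}]=[\alpha,\beta]_{I\cup I'}$ and $\Alt(\F_p)$ is perfect, every $\alpha_I$ lies in $G$. In particular $G$ contains a $3$-cycle of $W$, and so $G=\Alt(W)$.
\end{proof}

Let $v$ be a one-dimensional subspace of $W$ and let $h=\ker\lambda$ be a hyperplane containing it. Write
$$
X_{v,h}=\{x\mapsto x+\lambda(x)w:\ w\in v\},\quad
L_v=\gen{X_{v,h}:h\supset v},\quad L^h=\gen{X_{v,h}:v\subset h}.
$$
Both $L_v$ and $L^h$ are isomorphic to $\F_p^{D-1}$. Their subgroups of order $p$ are exactly the groups $X_{v,h}$ used to generate them.

\begin{lemma}\label{trans}
Suppose that a random one-dimensional subspace $v$ lies in any given hyperplane with probability at most $3/p$, and in any given subspace of codimension two with probability at most $\eta$. Then
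$$
\|\E\,P_{L_v}-P_{\SL(W)}\|=\mathcal O(1/p+p\eta).
$$
\end{lemma}

\begin{proof}
It suffices to work in a nontrivial irreducible representation of $\SL(W)$, of dimension $d$ say. The groups $X_{v,h}$ are conjugate, so their fixed spaces have a common dimension $\beta d$. We first show that $\beta\le3D^2/p$.

Let $L$ be one of the groups $L_v$ or $L^h$. A nontrivial character of $L$ is trivial on a fraction at most $1/p$ of its subgroups $X$ of order $p$. Hence the average of $P_X$ over these subgroups is at most $P_L+1/p$. Taking traces, the fixed space of $L$ has codimension at most $d/p$ in the fixed space of each such $X$.

Two groups $X_{ij}$ with the same first index, or the same second index, lie in a common $L$. Since $D\ge3$, every $X_{ij}$ is reached from $X_{12}$ in at most three such moves. Codimensions are subadditive under intersection, so the vectors fixed by all the $X_{ij}$ have codimension at most $3D^2d/p$ in the fixed space of $X_{12}$. The only such vector is zero, which proves the bound on $\beta$.

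The average of $P_{L^h}$ over all hyperplanes is central. By Schur's lemma it is a scalar, and its trace shows that this scalar is at most $\beta$. For a fixed $h$, evaluation at the characters of $L^h\cong h$ gives
$$
\E\big[\mathbf 1_{v\subset h}P_{X_{v,h}}\big]\le\frac3pP_{L^h}+\eta .
$$
Let $s$ be the number of hyperplanes through a given $v$. There are $ps+1\le(p+1)s$ hyperplanes in all, and $P_{L_v}\le P_{X_{v,h}}$. Therefore
$$
0\le\E\,P_{L_v}\le\frac1s\sum_h\E\big[\mathbf 1_{v\subset h}P_{X_{v,h}}\big]\le(p+1)\Big(\frac{3\beta}p+\eta\Big). \qedhere
$$
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

We prove the main estimate in a form that also serves Theorem \ref{thm2}. Identify $W$ linearly with $\F_{p^D}$ and suppose that $W\subseteq\V$. Permutations of $W$ are extended to $\V$ by the identity. For a function $f$ of $x_2,\dots,x_D$, write $S_f$ for the shear $x_1\mapsto x_1+f$. Put $\phi=x_2^2\cdots x_D^2$, and let $\delta\in\F_p$ be a nonsquare.

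\begin{proposition}\label{main}
Let $\F_p^\times\le M\le\F_{p^D}^\times$. Suppose that every hyperplane of $W$ contains a fraction at most $3/p$ of $M$, and every subspace of codimension two a fraction at most $\eta$. Let $\mu,\kappa\in\Sym(\V)$ preserve $W$ and have disjoint supports outside $W$. Suppose that $\mu$ acts on $W$ as multiplication by a generator of $M$, and that $\kappa$ has order $p$ and acts on $W$ as $S_{\phi-\delta}$. Then $H=\gen\mu$ and $K=\gen\kappa$ satisfy
$$
\|P_HP_K-P_HP_{\Alt(W)}P_K\|=\mathcal O\big(\sqrt{1/p+p\eta}\big).
$$
\end{proposition}

\begin{proof}
Write $\approx$ for equality up to an error of the stated order. This relation is preserved under multiplication by subgroup averages. Let $d=2D-2$ be the degree of $\phi$. Let $T$ be the translation group of $W$, let $T_1=\{S_c:c\in\F_p\}$, and let $K_0=\gen{S_{\phi-\delta}}$.

\emph{Step 1: one direction of translations.} Write $\kappa=S_{\phi-\delta}\kappa'$ with $\kappa'$ supported outside $W$. Let $Z\le H$ consist of the elements acting on $W$ as scalars from $\F_p^\times$. It normalizes the abelian group
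$$
N=\{S_{\alpha\phi+\beta}\,\kappa'^{\,\gamma}:\ \alpha,\beta,\gamma\in\F_p\}=T_1K_0K,
$$
and the scalar $s$ conjugates $\kappa$ to $S_{s^{1-d}\phi-\delta s}\,\kappa'$. A nontrivial character of $N$ gives a nonzero linear form $c_1\alpha+c_2\beta+c_3\gamma$. It is trivial on this conjugate exactly when
$$
c_1+c_3s^{d-1}-c_2\delta s^d=0,
$$
which has at most $d$ solutions. Lemma \ref{conj} gives $P_ZP_K\approx P_ZP_N$, and hence
$$
P_HP_K\approx P_HP_{T_1}P_{K_0}P_K .
$$

\emph{Step 2: all translations.} Let $w=(1,0,\dots,0)$. The conjugates of $T_1$ under $H$ are the translation groups in the directions $mw$, for $m\in M$. Multiplication by $w$ is a linear bijection, so $Mw$ satisfies the same hypotheses on subspaces as $M$. A nontrivial character of $T$ is therefore trivial on a fraction at most $3/p$ of these conjugates. By Lemma \ref{conj},
$$
P_HP_K\approx P_HP_TP_{K_0}P_K .
$$

\emph{Step 3: a space of shears.} Let $Q$ consist of all $S_f$ with $f$ of degree at most two in each variable. It is abelian, contains $K_0$, and is normalized by $T$. Let $\lambda$ be a linear form on this space of polynomials, and consider
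$$
u\mapsto\lambda\big(\phi(x+u)-\delta\big),
$$
a polynomial of degree at most $d$. Its nonconstant coefficients are nonzero multiples of the values of $\lambda$ on the monomials other than $\phi$, including the monomial $1$. Its constant term is $\lambda(\phi)-\delta\lambda(1)$. So it is nonzero whenever $\lambda$ is nonzero. Lemma \ref{conj} gives $P_TP_{K_0}\approx P_TP_Q$. Since $H$ normalizes $T$,
$$
P_HP_K\approx P_TP_HP_QP_K .
$$

\emph{Step 4: the special linear group.} The group $Q$ contains $L_v$ for $v=\F_pw$, and the conjugates of $L_v$ under $H$ are the groups $L_{mv}$. As $H$ normalizes $\SL(W)$, Lemmas \ref{conj} and \ref{trans} give $P_HP_{L_v}\approx P_HP_{\SL(W)}$. Hence
$$
P_HP_K\approx P_TP_HP_{\SL(W)}P_QP_K .
$$

\emph{Step 5: the alternating group.} We have $Y\le Q$, and $\SL(W)$, $Q$ and $T$ lie in $\Alt(W)$. Taking adjoints in Lemma \ref{tame},
$$
P_{\SL(W)}P_Q=P_{\SL(W)}\big(P_{X_{D1}}P_{X_{D-1,D}}\cdots P_{X_{23}}P_Y\big)P_Q\approx P_{\Alt(W)}.
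$$
Finally, $P_T$ commutes with $P_H$ and is absorbed by $P_{\Alt(W)}$.
\end{proof}

For Theorem \ref{thm1}, take $D=3$, $\V=W$, $M=\F_{p^3}^\times$ and $\mu=a$. The hypotheses hold with $\eta=p^{-2}$. The cycle $a$ has even length, so it is an odd permutation and $P_{\gen a}P_{\Alt(\V)}=P_{\Sym(\V)}$. Since $K\le\gen b$, multiplying the estimate on the right by $P_{\gen b}$ gives
$$
\|P_{\gen a}P_{\gen b}-P_{\Sym(\V)}\|=\mathcal O(p^{-1/2})=\mathcal O(n^{-1/6}).
$$
For large $p$ this is less than one, so $a$ and $b$ generate $\Sym(\V)$. The bound on $\nu$ follows from (\ref{rate}). The bound on $t_\varepsilon$ follows from
\begin{equation}\label{trace}
\|\rho(t)-\rho(\infty)\|_1\le2^{n/2}\|\rho(t)-\rho(\infty)\|_2\le2^{n/2}\theta^{\,t-1}.
\end{equation}

\subsection{Proof of Theorem \ref{thm2}}

We take $D=6$ and a much smaller group $M$. This leaves room to place the qubits outside $W$ in additional cycles of the coprime lengths $|M|$ and $p$. The following lemma is used to absorb those qubits.

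\begin{lemma}\label{kneser}
Let $E,E'$ be disjoint subsets of a set $e$, each of size at most $s$, where $2s\le|e|-2$. Then
$$
\|P_{\Alt(e\setminus E)}P_{\Alt(e\setminus E')}-P_{\Alt(e)}\|\le\frac s{|e|-s}.
$$
\end{lemma}

\begin{proof}
Enlarging $E$ and $E'$ cannot decrease the left side, so assume that both have size $s$. Let $\sigma$ be uniform in $\Alt(e)$. In the regular representation, the first two projections are the conditional expectations given $\sigma|_E$ and $\sigma|_{E'}$. The norm is thus the maximal correlation of these two variables.

As $\Alt(e)$ is $(|e|-2)$-transitive, $\sigma|_{E\cup E'}$ is a uniform injection. Given the sets $\sigma(E)$ and $\sigma(E')$, their orderings are independent and uniform. The maximal correlation is therefore that of two uniformly chosen disjoint $s$-sets. The disjointness graph on $s$-sets has eigenvalues $(-1)^j\binom{|e|-s-j}{s-j}$ for $0\le j\le s$ \cite{Lovasz}. After division by the degree, the largest modulus for $j\ge1$ is $s/(|e|-s)$.
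\end{proof}

\emph{The multiplicative group.} Put $q=p^3$, $W=\F_{q^2}$ and
$$
M=\{x\in W:\ x^{q+1}\in\F_p^\times\},\qquad\ell=|M|=(p^3+1)(p-1).
$$
This group contains $\F_p^\times$. Fix a nontrivial additive character $\psi_0$ of $\F_q$. Every nontrivial additive character of $W$ has the form $\psi(x)=\psi_0(wx+w^qx^q)$ with $w\ne0$. For $s\in\F_q^\times$ we have $\sum_{x\in W}\psi_0(sx^{q+1})=-q$. Detecting the condition $x^{q+1}=c$ by additive characters and completing the square gives, for $c\in\F_q^\times$,
$$
\sum_{x^{q+1}=c}\psi(x)=-\sum_{s\in\F_q^\times}\psi_0\big(-cs-w^{q+1}/s\big).
$$
By Weil's bound for Kloosterman sums \cite{Weil}, this has modulus at most $2\sqrt q$. Expanding the indicator of a subspace in characters, a subspace of codimension $j$ contains a fraction at most $p^{-j}+2p^{-3/2}$ of $M$. So $M$ satisfies the hypotheses of Proposition \ref{main} with $\eta=3p^{-3/2}$.

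\emph{The cycles.} For large $x$, the interval $[x-x^{0.525},x]$ contains a prime \cite{BHP}. Choose such a prime $p$ for $x=n^{1/6}-1$. Then
$$
6p^5\le n-p^6=\mathcal O(p^{5.525}).
$$
Since $\ell<p^4$ is coprime to $p$, we can write $n-p^6=i\ell+jp$ with $1\le i\le p$ and $1\le j=\mathcal O(p^{4.525})$. Partition $\V=W\sqcup E_a\sqcup E_b$ with $|E_a|=i\ell$ and $|E_b|=jp$, and take the cliques
$$
e_a=(W\setminus\{0\})\cup E_a,\qquad e_b=W\cup E_b .
$$
Let $\mu$ act on $W$ by a generator of $M$, act on $E_a$ as $i$ disjoint $\ell$-cycles, and fix $E_b$. Let $\kappa$ act on $W$ as $S_{\phi-\delta}$, act on $E_b$ as $j$ disjoint $p$-cycles, and fix $E_a$. Then $\mu$ splits $e_a$ into $r_a=p^2+p+1+i$ cycles of length $\ell$, and $\kappa$ splits $e_b$ into $r_b=p^5+j$ cycles of length $p$.

Let $a$ and $b$ be interleavings (\ref{root}) of $\mu$ and $\kappa$ in which the representatives outside $W$ are listed first. Since $\mu\in\gen a$ and $\kappa\in\gen b$, Proposition \ref{main} gives
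\begin{equation}\label{core}
\|P_{\gen a}P_{\gen b}-P_{\gen a}P_{\Alt(W)}P_{\gen b}\|=\mathcal O(p^{-1/4}).
\end{equation}

\emph{Absorbing the remaining qubits.} Put $m=\lfloor r_a/i\rfloor\ge p$. By our choice of order, the sets $a^{si}E_a$ for $0\le s<m$ are disjoint, and in particular $|E_a|\le|e_a|/m$. By Lemma \ref{kneser}, the projections
$$
R_s=P_{\Alt(e_a\setminus a^{si}E_a)}-P_{\Alt(e_a)}
$$
satisfy $\|R_sR_{s'}\|\le1/(m-1)$ for $s\ne s'$. The norm of $\sum_sR_s$ equals that of the block Gram matrix $(R_sR_{s'})_{s,s'}$, so it is at most $2$. Lemma \ref{conj}, with $g$ uniform among these powers $a^{si}$, yields
$$
\|P_{\gen a}P_{\Alt(W\setminus\{0\})}-P_{\gen a}P_{\Alt(e_a)}\|^2\le2/p .
$$
The same argument for $b$, followed by taking adjoints, yields
$$
\|P_{\Alt(W)}P_{\gen b}-P_{\Alt(e_b)}P_{\gen b}\|^2\le\frac2{\lfloor r_b/j\rfloor}=\mathcal O(p^{-0.475}).
$$
The complements of $e_a$ and $e_b$ in $\V$ are disjoint and have size $\mathcal O(p^{5.525})$, so Lemma \ref{kneser} also gives
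$$
\|P_{\Alt(e_a)}P_{\Alt(e_b)}-P_{\Alt(\V)}\|=\mathcal O(p^{-0.475}).
$$
Write $P_{\Alt(W)}=P_{\Alt(W\setminus\{0\})}P_{\Alt(W)}$ in (\ref{core}) and apply these three estimates in turn. Since $\ell$ is even, $a$ is an odd permutation, and we obtain
$$
\|P_{\gen a}P_{\gen b}-P_{\Sym(\V)}\|=\mathcal O(p^{-0.2375})=\mathcal O(n^{-19/480}).
$$
As $19/480>1/26$, this is at most $n^{-1/26}$ for large $n$. In particular $a$ and $b$ generate $\Sym(\V)$. The remaining claims follow from (\ref{rate}) and (\ref{trace}).

\subsection{Proof of Theorem \ref{thm3}}

Fix a binary string $x$ of weight $\lfloor n/2\rfloor$. The symmetrization of $|x\rangle\langle x|$ is the uniform mixture of the $m_n$ basis states of that weight.

(i) Call the cycles $a$ and $b$. Let $O$ be the orbit of $x$ under $\gen a$, so that $|O|\le n$, and put $u=\sum_{y\in O}|y\rangle\langle y|$. Every power of $b$ contributes a nonnegative amount to $\langle u,\Phi_{\gen b}u\rangle$, and the identity contributes at least $|O|/n$. Since $\Phi_{\gen a}u=u$,
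$$
\|(\Phi_{\gen b}\Phi_{\gen a}-\Phi_{\Sym(\V)})u\|_2^2
=\langle u,\Phi_{\gen b}u\rangle-\frac{|O|^2}{m_n}
\ge\Big(\frac1n-\frac n{m_n}\Big)\|u\|_2^2 .
$$
The claim follows from (\ref{rate}).

(ii) Start from $|x\rangle\langle x|$. Each update averages at most $n$ permutations, so $\rho(t)$ is a mixture of at most $n^t$ basis states. Its trace distance from the symmetric state is at least $1-n^t/m_n$. Hence $n^{t_\varepsilon}\ge(1-\varepsilon)m_n\ge(1-\varepsilon)2^n/(n+1)$.

\subsection{Proof of Theorem \ref{thm4}}

(i) Here $\V=W=\F_p^D$, and $\approx$ denotes equality up to $\mathcal O(p^{-1/2})$. The group $A$ consists of the shears $S_f$ for all functions $f$. Put $\gamma(s)=(0,1,s,\dots,s^{D-2})$ and
\begin{align*}
B_0&=\{x\mapsto x+f(x_1)\gamma(x_1):\ f:\F_p\to\F_p\},\\
N&=\{x\mapsto x+F(x_1):\ F:\F_p\to\{0\}\times\F_p^{D-1}\}.
\end{align*}
Then $B_0\le B\cap N$, and the abelian group $N$ is normalized by $T_1=\{S_c:c\in\F_p\}\le A$.

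A nontrivial character of $N$ is given by $F\mapsto\sum_s\lambda_s(F(s))$, where some linear form $\lambda_s$ on $\{0\}\times\F_p^{D-1}$ is nonzero. If the character is trivial on $S_cB_0S_c^{-1}$, then $\lambda_s(\gamma(s-c))=0$ for that $s$. This holds for at most $D-2$ values of $c$. By Lemma \ref{conj},
$$
P_AP_B=P_AP_{T_1}P_{B_0}P_B\approx P_AP_NP_B .
$$

Let $i,j\ge2$ be distinct. The conjugates of $X_{i1}\le N$ under $X_{1j}\le A$ are $p$ distinct subgroups of order $p$ in $X_{ij}X_{i1}\cong\F_p^2$. A nontrivial character is trivial on at most one of them. Lemma \ref{conj} gives $P_{X_{1j}}P_{X_{i1}}\approx P_{X_{1j}}P_{X_{ij}}P_{X_{i1}}$. Since $X_{ij}$ normalizes $A$,
$$
P_AP_N\approx P_AP_{X_{ij}}P_N=P_{X_{ij}}P_AP_N .
$$
Apply this successively with $(i,j)=(2,3),\dots,(D-1,D)$. Using $Y\le A$, $X_{D1}\le N$ and Lemma \ref{tame}, we obtain
$$
P_AP_B\approx P_A\big(P_YP_{X_{23}}\cdots P_{X_{D-1,D}}P_{X_{D1}}\big)P_NP_B\approx P_{\Alt(\V)},
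$$
because $A$, $N$ and $B$ have odd order and so lie in $\Alt(\V)$. For large $p$ it follows that $\gen{A,B}=\Alt(\V)$, which proves (i).

(ii) Restrict to the span of the projectors onto the $n$ basis states of weight one. There $\Phi_A$ and $\Phi_B$ are the classical block-averaging matrices, with nonnegative entries and diagonal $1/k$, and $\Phi_{\Sym(\V)}$ has rank one. The positive semidefinite matrix $\Phi_A\Phi_B\Phi_A-\Phi_{\Sym(\V)}$ thus has trace at least $n/k^2-1$ and rank at most $n/k-1$. By (\ref{rate}),
$$
\nu(A,B)\ge\frac{n/k^2-1}{n/k-1}\ge\frac1{k+1},
$$
where the last inequality is equivalent to $n\ge k^3$.

\section{Conclusions}

For every large $n$, two fixed cliques with suitable cyclic orders symmetrize an $n$-qubit network at the rate $n^{-\Theta(1)}$, and no clique schedule improves on their worst-case trace-distance time by more than a constant factor. For large prime $k$ and $n=k^D$ with $D\ge3$ fixed, the optimal rate of two layers of $k$-cliques is $\Theta(1/k)$.

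The exact exponent for two cliques remains open. It lies between $1/3$ and $1$ along cubes of primes, and between $1/13$ and $1$ in general. The proof of Theorem \ref{thm1} uses only a subgroup of order $n^{1/3}$ in $\gen b$, and the argument of Theorem \ref{thm3}(i) shows that $n^{-1/3}$ is the true order of the rate for that subgroup. A larger exponent would have to use more of the second cycle.

\end{document}
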